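\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Uniform-in-Time Wasserstein Stability of Noisy SGD\\ at Every Batch Size, without Densities or Geometric Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injected noise can keep stochastic gradient descent (SGD) stable on non-convex losses for arbitrarily long runs. Zhu, G\"urb\"uzbalaban, Raj and \c{S}im\c{s}ekli proved a time-uniform Wasserstein stability bound of order $b/n$, where $b$ is the batch size and $n$ the sample size, for quadratically dissipative losses and noise with a continuous positive density. We improve the rate and weaken both hypotheses. For any noise with a density, full support and enough moments, we obtain the optimal order $1/n$ at every batch size, under confinement of any positive polynomial order. We then show that no density is needed. A Cram\'er-type bound on the characteristic function gives order $(1+b^\eps/k^2)/n$ at iteration $k$, even for purely singular noise. The result extends to bounded noise in the Langevin scaling, and to a discrete noise that uses $\log_2\log n+O(1)$ random bits per iteration. The bounds also apply to the training loss, without a surrogate. Lower bounds show that neither the confinement condition, nor the Fourier condition, nor the transient term for discrete noise can be dropped.
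\end{abstract}

\noindent\textbf{Keywords:} noisy SGD, uniform stability, Cram\'er's condition, subgeometric ergodicity.

\section{Introduction}

Models are often trained long after each data point has been seen many times, so it matters whether a generalization bound survives as the number of iterations grows. Let $f:\R^d\times\mathcal X\to\R$ be a loss and $X_n=(x_1,\dots,x_n)$ a data set. We study the recursion
\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}-\frac{\eta}{b}\sum_{i\in\Omega_k}\nabla f(\theta_{k-1},x_i)+\eta\xi_k .
\end{equation}
Here $\theta_0$ is fixed, the $\Omega_k$ are uniform subsets of $\{1,\dots,n\}$ of size $b$, the $\xi_k$ are copies of a random vector $\xi$, and all of these are independent. Let $\nu_k$ be the law of $\theta_k$, and let $\hat\nu_k$ be the law of the iterate $\hat\theta_k$ obtained after one data point is replaced. A bound on the distance between $\nu_k$ and $\hat\nu_k$ is a stability bound, and it controls the generalization error \cite{BE,HRS}.

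For non-convex losses, the early stability bounds for SGD \cite{HRS} and for its Langevin variant \cite{Mou} grow with $k$. Farghly and Rebeschini \cite{FR} obtained time-independent bounds for Gaussian noise and dissipative losses; see \cite{FF} for information-theoretic counterparts. The work closest to ours is that of Zhu, G\"urb\"uzbalaban, Raj and \c{S}im\c{s}ekli \cite{ZGRS}. They combined Harris' theorem with the perturbation theory of \cite{RS} to prove $\sup_k\W_1(\nu_k,\hat\nu_k)=O(b/n)$ for noise with finite variance and a continuous positive density. This bound does not vanish when $b$ is proportional to $n$.

For Gaussian or similarly regular noise, the factor $b$ can be removed with known tools, such as the contraction estimates of Eberle and Majka \cite{EM}. Huang, Majka and Wang \cite{HMW} extended such estimates to non-Gaussian noise. Their basic condition is that the noise law overlaps all of its small translates, which forces it to have an absolutely continuous component. Recent contraction results in $\W_p$ \cite{LMM,Mon,UFI} concern Gaussian noise and drifts that contract at large distances. Singular transition kernels have been treated for separable losses, by monotonicity \cite{SZ}, and stability has been derived from the mixing rate of an associated Markov operator \cite{CLGJ}. To our knowledge, no time-uniform bound that vanishes with $n$ is available for purely singular noise and arbitrary smooth dissipative losses and data sets.

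We prove the following results. Each upper bound holds for every pair of neighbouring data sets.
\begin{itemize}
\item We replace $b/n$ by $1/n$ for any noise density with full support, however irregular (Theorem~\ref{thm:density}). The loss need only be confining at some polynomial order $a>0$. This covers Lipschitz losses, and the proof uses only polynomial mixing.
\item We replace the density by a bound on $\limsup_{\|\omega\|\to\infty}|\E e^{i\langle\omega,\xi\rangle}|$ (Theorem~\ref{thm:fourier}). The order is then $1/n$ after $b^{\eps/2}$ iterations, and at most $b^\eps/n$ before. The proof uses no minorization condition.
\item We remove the full-support condition in two cases: any noise satisfying Cram\'er's condition in the Langevin scaling (Theorem~\ref{thm:bounded}), and a suitable noise with $O(\log n)$ values (Theorem~\ref{thm:alphabet}). Proposition~\ref{prop:lower} gives lower bounds.
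\end{itemize}
Our constants do not depend on $k$, $b$, $n$ or the data. They do depend on the step size, the dimension and the noise, and we do not optimize this dependence. The proofs are in the Appendix.

\section{Technical Background}

\subsection{Wasserstein stability and generalization}

Put $V(\theta)=(1+\|\theta\|^2)^{1/2}$. For $q\ge1$, let $\Phi_q$ be the set of locally Lipschitz functions $\varphi$ with $|\varphi|+\|\nabla\varphi\|\le V^q$ almost everywhere, and define
\[
d_q(\nu,\nu')=\sup_{\varphi\in\Phi_q}\Big|\int\varphi\,d\nu-\int\varphi\,d\nu'\Big|.
\]
Kantorovich duality gives $\W_1\le2d_1$ for the $1$-Wasserstein distance.

Suppose that $\ell(\cdot,x)-\ell(0,x)\in\mathcal L\Phi_q$ for every $x$, and that the data are i.i.d.\ with law $\mathcal D$ and $\ell(0,\cdot)$ is integrable. Since uniform stability bounds the expected generalization error \cite[Theorem 2.2]{HRS},
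\begin{equation}\label{eq:gen}
\Big|\E\Big[\frac1n\sum_{i=1}^n\ell(\theta_k,x_i)-\int\ell(\theta_k,x)\,\mathcal D(dx)\Big]\Big|
\le\mathcal L\,\sup d_q(\nu_k,\hat\nu_k),
\end{equation}
where the supremum runs over neighbouring data sets.

\subsection{The known bound for non-convex losses}

\begin{theorem}[{\cite[Section 3.3]{ZGRS}}]\label{thm:old}
Suppose that $\|x\|\le D$ and $\|\nabla f(0,x)\|\le E$ on $\mathcal X$, and that
\begin{align*}
\|\nabla f(\theta,x)-\nabla f(\theta',x')\|&\le K_1\|\theta-\theta'\|+K_2\|x-x'\|(\|\theta\|+\|\theta'\|+1),\\
\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle&\ge m\|\theta-\theta'\|^2-K .
\end{align*}
Let $\eta<\min\{1/m,\ m/(K_1^2+64D^2K_2^2)\}$, and let $\xi$ be centered, with finite variance and a continuous, everywhere positive density. Then $\sup_k\W_1(\nu_k,\hat\nu_k)\le Cb/n$, where $C$ is expressed through the drift and minorization constants of the chain.
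\end{theorem}

The factor $b/n$ is the probability of sampling the replaced point. The proof measures the resulting error in weighted total variation, and does not use that the iterate moves by only $O(1/b)$.

\section{Wasserstein Stability of Noisy SGD at Every Batch Size}\label{sec:main}

Fix $q\ge1$. We use three assumptions.

\begin{assumption}\label{as:smooth}
For every $x\in\mathcal X$, the gradient $\nabla f(\cdot,x)$ is $K_1$-Lipschitz and $\|\nabla f(0,x)\|\le E$. The step size satisfies $0<\eta K_1<1$.
\end{assumption}

\begin{assumption}\label{as:conf}
There are $a\in(0,2]$ and $m,K>0$ such that, for all $\theta$ and $x$,
\[
\langle\nabla f(\theta,x),\theta\rangle-\frac\eta2\|\nabla f(\theta,x)\|^2\ge m\|\theta\|^a-K .
\]
\end{assumption}

\begin{assumption}\label{as:mom}
$\E\xi=0$ and $\E\|\xi\|^{\bar q}<\infty$, where $\bar q=q+1+5(2-a)$.
\end{assumption}

The hypotheses of Theorem~\ref{thm:old} imply all three, with $a=2$, $q=1$ and $\bar q=2$. Indeed, they force $m\le K_1$, so $\eta K_1<m/K_1\le1$. Taking $\theta'=0$ and using $\eta K_1^2<m$ shows that the left side in Assumption~\ref{as:conf} is at least $\frac m2\|\theta\|^2-O(\|\theta\|+1)$.

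Our assumptions ask for no regularity in $x$ and no contraction between distant points. For example, they hold for the sigmoid classification loss with bounded features and any positive multiple of the regularizer $V^a$, $0<a\le1$.

Under Assumption~\ref{as:smooth} we have $f(\cdot,x)-f(0,x)\in2(K_1+E)\Phi_2$. By \eqref{eq:gen}, each theorem below with $q=2$ therefore bounds the generalization error of $f$ itself. If $f$ is Lipschitz, $q=1$ is enough.

In the theorems, $C$ depends only on $d,q,\eta,\theta_0$, the constants in the assumptions, the noise law, and $\eps$ where it appears.

\subsection{Warm up: noise with a density}

\begin{theorem}\label{thm:density}
Let Assumptions~\ref{as:smooth}--\ref{as:mom} hold, and let $\xi$ have a density and support $\R^d$. Then, for all $1\le b\le n$ and all neighbouring data sets,
\[
\sup_{k\ge0}d_q(\nu_k,\hat\nu_k)\le\frac Cn .
\]
In particular, under the hypotheses of Theorem~\ref{thm:old}, $\sup_k\W_1(\nu_k,\hat\nu_k)\le C/n$.
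\end{theorem}

This includes noisy full-batch gradient descent. Writing $P$ for the transition operator, the proof has three steps.
\begin{enumerate}
\item We bound the local regularity of $P^k\varphi$ by the oscillations of the earlier functions $P^j\varphi$.
\item A Lyapunov argument shows that two independent runs soon visit a small ball together. This bounds the oscillation by a small multiple of the local regularity, so both decay.
\item We sum the one-step errors. Each occurs with probability $b/n$ and has size $1/b$.
\end{enumerate}
The first step is an inequality of Doeblin--Fortet type \cite{DF}. Combining such an inequality with approximate meeting is the idea behind weak Harris theorems \cite{HMS,But}.

\subsection{Noise without a density}

Define
\[
\kappa(\xi)=\limsup_{\|\omega\|\to\infty}\big|\E e^{i\langle\omega,\xi\rangle}\big|.
\]
The inequality $\kappa(\xi)<1$ is Cram\'er's condition. Every law with a density has $\kappa(\xi)=0$, and so do many singular laws.

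\begin{theorem}\label{thm:fourier}
Let Assumptions~\ref{as:smooth}--\ref{as:mom} hold, and let $\xi$ have support $\R^d$. Let $\eps\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
\kappa(\xi)^{\eps}\Big(\frac{1+\eta K_1}{1-\eta K_1}\Big)^{d}<1 .
\end{equation}
Then, for all $k\ge1$, all $1\le b\le n$ and all neighbouring data sets,
\begin{equation}\label{eq:main}
d_q(\nu_k,\hat\nu_k)\le\frac Cn\Big(1+\frac{b^\eps}{k^2}\Big).
\end{equation}
\end{theorem}

If $\kappa(\xi)=0$, then \eqref{eq:cond} holds for every $\eps$ and adds no restriction on the step size. Under Cram\'er's condition it holds for all small step sizes.

Convolution with a singular law need not reduce the supremum norm of a rapidly oscillating function. By Plancherel's theorem it does reduce the $L^2$ norm, by about the factor $\kappa(\xi)$. An SGD step is bi-Lipschitz with constants $1\pm\eta K_1$, so under \eqref{eq:cond} it cannot undo this gain. We interpolate between the resulting $L^2$ decay and the slow growth of the Lipschitz constant, and obtain H\"older regularity of $P^k\varphi$.

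The same $L^2$ estimate shows that $\hat\nu_k$ acts, up to an exponentially small error, like a law with a square-integrable density. This restores the exact order $1/n$ after the transient. The use of $L^2$ gains for singular measures is familiar from random walks on groups \cite{BG} and from dynamics \cite{Tsu}.

\section{Wasserstein Stability of Noisy SGD without Full Support}\label{sec:support}

\subsection{Bounded or sparse noise}

Bounded noise that is too weak cannot move the iterate between wells. In the Langevin scaling this obstruction disappears at small step sizes.

\begin{theorem}\label{thm:bounded}
Let Assumptions~\ref{as:smooth} and \ref{as:conf} hold for some step size, and hence for all smaller ones. Let $\xi^\circ$ satisfy Assumption~\ref{as:mom} and $\kappa(\xi^\circ)<1$. For every $\eps\in(0,1)$ there is $\eta_0>0$, independent of $b$, $n$ and the data, such that \eqref{eq:main} holds whenever $\eta\le\eta_0$ and $\eta\xi=\sqrt\eta\,\xi^\circ$. If $\xi^\circ$ has a density, the term $b^\eps/k^2$ can be omitted.
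\end{theorem}

Examples include uniform noise on a cube, uniform noise on a sphere when $d\ge2$, and Gaussian noise added to one randomly chosen coordinate. Theorem~\ref{thm:old} covers none of them.

\subsection{Noise with finitely many values}

A finitely supported law has $\kappa(\xi)=1$. However, the Fourier bound is needed only up to frequencies polynomial in $n$. As in the Alon--Roichman theorem \cite{AR}, logarithmically many random points achieve this.

\begin{theorem}\label{thm:alphabet}
Fix $d,q,\eta,\theta_0$, $\eps\in(0,1)$ and the constants in Assumptions~\ref{as:smooth} and \ref{as:conf}. There are $C,c>0$ and, for every large $N$, a set $\mathcal A_N\subset\R^d$ of $2N$ points with the following property. If $\xi$ is uniform on $\mathcal A_N$, then for every loss satisfying these assumptions, all $k\ge1$, all $1\le b\le n$ and all neighbouring data sets,
\[
d_q(\nu_k,\hat\nu_k)\le\frac Cn\Big(1+\frac{b^\eps}{k^2}\Big)+Ce^{-cN}.
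\]
\end{theorem}

For $N\ge c^{-1}\log n$ the last term is at most $C/n$. Thus $\log_2\log n+O(1)$ random bits of noise per iteration suffice, with one alphabet for all losses and data sets.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Let $d=1$, $\theta_0=0$, $\eta\in(0,1)$ and $n\ge4$. In each case below there are a loss satisfying Assumption~\ref{as:smooth} with $K_1=E=1$, and neighbouring data sets, with the stated property. In (i)--(iii), Assumption~\ref{as:conf} holds with $a=2$, $m=1/2$ and $K=9/2$.
\begin{enumerate}
\item[(i)] For any centered noise and any $b$, $\ \W_1(\nu_k,\hat\nu_k)\ge(1-(1-\eta)^k)/n$.
\item[(ii)] Let $b=n$. Let $\xi$ be zero with probability $\kappa\in(0,1)$ and standard Gaussian otherwise, so that $\kappa(\xi)=\kappa$. Then
\[
\sup_k\W_1(\nu_k,\hat\nu_k)\ge\tfrac14\,n^{-\log(1/\kappa)/\log(1+\eta)}.
\]
\item[(iii)] Let $b=n$, and let $\xi$ be any noise with $N\ge2$ values. Then
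\[
n\sup_k\W_1(\nu_k,\hat\nu_k)\ge\tfrac12\,(n/4)^{\log(1+\eta)/\log(2N)}-1 .
\]
\item[(iv)] For Gaussian noise, the inequality in Assumption~\ref{as:conf} holds with $a=0$, and $\sup_k\W_1(\nu_k,\hat\nu_k)=\infty$.
\end{enumerate}
\end{proposition}

By (i), the order $1/n$ is optimal. By (ii), the bound \eqref{eq:main} can fail when $\log(1/\kappa)<(1-\eps)\log(1+\eta K_1)$. So for fixed $\eps$ and $d=1$, condition \eqref{eq:cond} has the right order as $\eta\to0$. By (iii), a bound $C/n$ at all times and batch sizes needs polynomially many noise values, so Theorem~\ref{thm:alphabet} is false without a transient term. By (iv), the range $a>0$ cannot be extended to its endpoint.

\section{Conclusion}

Time-uniform stability of noisy SGD at the rate $1/n$ does not require small batches or quadratic confinement. Up to a short transient, it does not require a noise density either. We have not determined the best dependence of the constants on $\eta$ and $d$. We also do not know whether a fixed lattice noise, such as random signs, gives a vanishing time-uniform bound for all smooth dissipative losses when $d\ge2$.

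\begin{thebibliography}{99}\small
\bibitem{AR} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms}, 1994.
\bibitem{BG} J. Bourgain and A. Gamburd. On the spectral gap for finitely-generated subgroups of SU(2). \emph{Invent. Math.}, 2008.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{But} O. Butkovsky. Subgeometric rates of convergence of Markov processes in the Wasserstein metric. \emph{Ann. Appl. Probab.}, 2014.
\bibitem{CLGJ} N. Chandramoorthy, A. Loukas, K. Gatmiry and S. Jegelka. On the generalization of learning algorithms that do not converge. arXiv:2208.07951.
\bibitem{DF} W. Doeblin and R. Fortet. Sur des cha\^ines \`a liaisons compl\`etes. \emph{Bull. Soc. Math. France}, 1937.
\bibitem{DFMS} R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.}, 2004.
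\bibitem{EM} A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electron. J. Probab.}, 2019.
\bibitem{FR} T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. \emph{NeurIPS}, 2021.
\bibitem{FF} F. Futami and M. Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. arXiv:2311.01046.
\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 2011.
\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{HMW} L.-J. Huang, M. B. Majka and J. Wang. Strict Kantorovich contractions for Markov chains and Euler schemes with general noise. arXiv:2109.00694.
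\bibitem{LMM} L. Liu, M. B. Majka and P. Monmarch\'e. $L^2$-Wasserstein contraction for Euler schemes of elliptic diffusions and interacting particle systems. arXiv:2310.15897.
\bibitem{Mon} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.
\bibitem{Mou} W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. \emph{COLT}, 2018.
\bibitem{RS} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 2018.
\bibitem{SZ} D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
\bibitem{Stone} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 1965.
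\bibitem{Tsu} M. Tsujii. Fat solenoidal attractors. \emph{Nonlinearity}, 2001.
\bibitem{UFI} Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.
\bibitem{ZGRS} L. Zhu, M. G\"urb\"uzbalaban, A. Raj and U. \c{S}im\c{s}ekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. \emph{NeurIPS}, 2023. arXiv:2305.12056.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

Section~\ref{app:frame} states a general proposition from which all our upper bounds follow. Sections~\ref{app:lyap} and \ref{app:reg} contain the Lyapunov and regularity estimates, and Section~\ref{app:master} combines them to prove the proposition. Section~\ref{app:thms} deduces the theorems, and Section~\ref{app:lower} proves the lower bounds.

\section{A General Stability Result}\label{app:frame}

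Let $B_R$ be the open ball of radius $R$ about the origin. Put
\[
g=2-a,\qquad u=q+3g,\qquad\text{so that}\qquad\bar q=u+1+2g\ge2 .
\]

\paragraph{Maps.} Let $\TT$ be a convex set of maps $\R^d\to\R^d$ such that every $T\in\TT$ satisfies
\begin{align}
&\lambda\|\theta-\theta'\|\le\|T\theta-T\theta'\|\le\Lambda\|\theta-\theta'\|,\label{eq:T1}\\
&\|T\theta\|^2\le\|\theta\|^2-m_0\|\theta\|^a+K_0,\label{eq:T2}
\end{align}
where $0<\lambda\le1\le\Lambda$ and $m_0,K_0>0$. Fix a number $\chi\ge\max\{\Lambda/\lambda,\Lambda^2\}$.

\paragraph{Noise.} Let $\MM$ be a family of centered laws on $\R^d$ under which $\|z\|^{\bar q}$ is uniformly integrable. We consider two cases.
\begin{itemize}
\item[(D)] $\MM$ consists of one law, which has a density. We put $s=1$.
\item[(F)] There are $\kappa,\eps\in(0,1)$ and $\omega_0>0$ with $\kappa^\eps\chi^d<1$, such that the characteristic function of each $\mu\in\MM$ satisfies $|\widehat\mu(\omega)|\le\kappa$ for $\|\omega\|\ge\omega_0$. We put $s=1-\eps/2$.
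\end{itemize}

\paragraph{Kernels.} For a signed measure $\sigma$, write $(\sigma\star h)(\theta)=\int h(\theta+z)\,\sigma(dz)$. Given a noise law $\mu$, put $U_Th=(\mu\star h)\circ T$. An \emph{SGD kernel} is a finite convex combination of operators $U_T$ with $T\in\TT$.

Two SGD kernels $P,\hat P$ are \emph{neighbours} if $\hat P-P$ is $b/n$ times a convex combination of differences $U_{\hat T}-U_T$ with $T,\hat T\in\TT$ and
\begin{equation}\label{eq:gap}
\|\hat T\theta-T\theta\|\le G\,V(\theta)/b .
\end{equation}

We say that $B_\rho$ is \emph{accessible} from $B_R$, with constants $N_0\ge1$ and $\alpha>0$, if the following holds. For every start in $B_R$ and all $T_1,\dots,T_{N_0}\in\TT$, the recursion $\theta_j=T_j\theta_{j-1}+\zeta_j$ with i.i.d.\ $\zeta_j\sim\mu$ satisfies $\PP(\theta_{N_0}\in B_\rho)\ge\alpha$.

Finally, define
\[
\operatorname{osc}(h)=\inf_{c\in\R}\sup_\theta\frac{|h(\theta)-c|}{V^u(\theta)},\qquad
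[h]_s=\sup_{\theta\ne\theta'}\frac{|h(\theta)-h(\theta')|}{\|\theta-\theta'\|^s\,(V^u(\theta)+V^u(\theta'))}.
\]

\begin{proposition}\label{prop:master}
There is $\rho\in(0,1/2]$ depending only on $d,q,a,s,\chi,K_0,\MM$, and there is $R$ depending only on $q,a,m_0,K_0$ and a bound on the $\bar q$-th moments, with the following property. Let $\mu\in\MM$, and let $B_\rho$ be accessible from $B_R$. Then, for all neighbours $P,\hat P$, all $\varphi\in\Phi_q$, $j\ge0$ and $k\ge1$,
\begin{align}
[P^j\varphi]_s&\le C(1+j)^{-2},\label{eq:decay}\\
|\hat P^k\varphi(\theta_0)-P^k\varphi(\theta_0)|&\le
\begin{cases}C/n&\text{in case (D)},\\ C(1+b^\eps/k^2)/n&\text{in case (F)}.\end{cases}\label{eq:stab}
\end{align}
The constant $C$ depends only on the listed parameters and on $G,\theta_0,N_0,\alpha$.
\end{proposition}

\section{Lyapunov Estimates}\label{app:lyap}

This section uses neither (D) nor (F). The law $\mu$ is centered, and constants depend on it only through a bound on its $\bar q$-th moment and the accessibility constants.

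\begin{lemma}\label{lem:drift}
For $0<v\le\bar q$ there are $c_0,C_0>0$ such that every SGD kernel satisfies
\[
PV^v\le V^v-c_0V^{v-g}+C_0 .
\]
\end{lemma}

\begin{proof}
The Hessian of $V^{\bar q}$ is bounded by $CV^{\bar q-2}$. Since $\zeta\sim\mu$ is centered, Taylor's formula gives
\[
\E V^{\bar q}(y+\zeta)\le V^{\bar q}(y)+CV^{\bar q-2}(y)\le(V^2(y)+C)^{\bar q/2}.
\]
By Jensen's inequality and \eqref{eq:T2},
\[
\E V^v(T\theta+\zeta)\le\big(V^2(\theta)-m_0\|\theta\|^a+K_0+C\big)^{v/2}.
\]
The right side is bounded on bounded sets. For large $\|\theta\|$ it is at most $V^v(1-\frac{m_0}2V^{-g})^{v/2}$. Now use $(1-t)^{v/2}\le1-\min\{1,v/2\}\,t$ for $t\in[0,1]$.
\end{proof}

We use the exponents $q+g$, $u$, $u+1$ and $\bar q$, all of which exceed $g$. Take $c_0,C_0$ common to these four. \emph{Fix $R$} so that $c_0V^{v-g}\ge4C_0$ outside $B_R$ for each of them.

Let $Z_j=(\theta_j,\theta_j')$ consist of two independent chains with kernel $P$. Put
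\[
V_v(\theta,\theta')=V^v(\theta)+V^v(\theta'),\qquad
\tau=\min\{j\ge1:Z_j\in B_\rho\times B_\rho\}.
\]
The next lemma uses a time-dependent Lyapunov function, as is usual for subgeometric rates \cite{DFMS}.

\begin{lemma}\label{lem:tail}
Let $\rho\le1$, and let $B_\rho$ be accessible from $B_R$. For $v\in\{q+g,u+1\}$,
\begin{equation}\label{eq:tail}
\E_z[V_v(Z_j);\tau>j]\le C(1+j)^{-2}\,V_{v+2g}(z).
\end{equation}
Moreover,
\begin{equation}\label{eq:mom}
\sup_{k\ge0}P^kV^{u+1}\le CV^{\bar q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\KK h(z)=\E_z[h(Z_1);\tau>1]$ and $w(z)=\sum_{i=0}^{N_0-1}\PP_z(\tau>i)$. Then $w\le N_0$ and
\[
\KK w(z)=w(z)-\PP_z(\tau\le N_0)\le w(z)-\alpha^2\mathbf 1_{B_R\times B_R}(z).
\]
For each of the four exponents, put $W_v=V_v+2C_0\alpha^{-2}w$. Lemma~\ref{lem:drift} and the choice of $R$ give
\[
\KK W_v\le W_v-\tfrac{c_0}2V_{v-g},\qquad V_v\le W_v\le C'V_v .
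\]
Now let $v\in\{q+g,u+1\}$. Set $\beta=\min\{1,c_0/(3C')\}$, $t_j=1+\beta j$ and $\Psi_j=t_j^2W_v+W_{v+2g}$. Since $t_j^2V_{v-g}+V_{v+g}\ge2t_jV_v$,
\[
\KK\Psi_{j+1}-\Psi_j\le3\beta t_jC'V_v-\tfrac{c_0}2\big(t_j^2V_{v-g}+V_{v+g}\big)\le0 .
\]
Hence $t_j^2\KK^jV_v\le\KK^j\Psi_j\le\Psi_0\le2C'V_{v+2g}$, which is \eqref{eq:tail}.

Decomposing at the last visit to $B_\rho\times B_\rho$ gives
\[
\E_zV_{u+1}(Z_k)\le\KK^kV_{u+1}(z)+\sum_{j=0}^{k-1}\ \sup_{B_\rho\times B_\rho}\KK^jV_{u+1}.
\]
Apply \eqref{eq:tail} and take $z=(\theta,\theta)$ to obtain \eqref{eq:mom}.
\end{proof}

\section{Regularity Estimates}\label{app:reg}

\subsection{Uniformly local norms}

For $L\ge1$ let $\bar V(\theta)=(L^2+\|\theta\|^2)^{1/2}$. For $v\in\{u,u+1\}$ and a scalar or vector function $h$, define
\[
|h|_{\infty,v}=\operatorname*{ess\,sup}\frac{\|h\|}{\bar V^v},\qquad
|h|_{2,v}=\sup_B\Big(\frac1{\operatorname{vol}B}\int_B\frac{\|h\|^2}{\bar V^{2v}}\Big)^{1/2},
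\]
where $B$ runs over all balls, with any center, of radius at least $L$. Then $|h|_{2,v}\le|h|_{\infty,v}$. We omit $v$ when $v=u$. Let $\gamma_t=\mathcal N(0,t^2I)$ and $\Gamma_th=\gamma_t\star h$.

\begin{lemma}\label{lem:norms}
The following hold for $v\in\{u,u+1\}$. Here $o(1)\to0$ as $L\to\infty$, at a rate depending only on $d,u,K_0,\MM$.
\begin{enumerate}
\item[(a)] $|h\circ T|_{\infty,v}\le(1+o(1))|h|_{\infty,v}$ and $|h\circ T|_{2,v}\le(1+o(1))\chi^{d/2}|h|_{2,v}$ for $T\in\TT$.
\item[(b)] In either norm, $h\mapsto\sigma\star h$ has operator norm at most $\int(1+\|z\|/L)^v\,|\sigma|(dz)$.
\item[(c)] In case (F), let $t_0=\sqrt{2\kappa}/\omega_0$ and $\sigma=\mu-\mu*\gamma_{t_0}$. Then $|\sigma\star h|_{2,v}\le(\kappa+o(1))|h|_{2,v}$.
\item[(d)] For fixed $L$, $\ |\Gamma_th|_{\infty,v}+|\nabla\Gamma_th|_{\infty,v}\le C_t|h|_{2,v}$. If $t\le1$ and $h$ is locally Lipschitz, then $|h-\Gamma_th|_{2,v}\le Ct\,|\nabla h|_{2,v}$.
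\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:T2}, $\bar V\circ T\le(1+K_0/L^2)^{1/2}\bar V$. By \eqref{eq:T1}, $T$ is injective, its Jacobian is at least $\lambda^d$ in absolute value, and it maps a ball of radius $r$ into a ball of radius $\Lambda r$. Change variables.

(b) Use $\bar V(\theta+z)\le(1+\|z\|/L)\bar V(\theta)$ and Minkowski's inequality.

(c) We have $\widehat\sigma(\omega)=\widehat\mu(\omega)(1-e^{-t_0^2\|\omega\|^2/2})$, so $|\widehat\sigma|\le\kappa$ everywhere. Write $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ is the restriction to $\{\|z\|\le\sqrt L\}$. Uniform integrability gives $\int(1+\|z\|)^v|\sigma_2|(dz)=o(1)$. So $\sigma_2$ contributes $o(1)|h|_{2,v}$ by (b), and $|\widehat\sigma_1|\le\kappa+o(1)$.

Put $\tilde h=h/\bar V^v$. For $\|z\|\le\sqrt L$ we have $\bar V^v(\theta+z)/\bar V^v(\theta)=1+o(1)$, uniformly in $\theta$. Therefore
\[
\big\|(\sigma_1\star h)/\bar V^v-\sigma_1\star\tilde h\big\|\le o(1)\,\big(|\sigma_1|\star\|\tilde h\|\big)
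\]
pointwise, and this error also contributes $o(1)|h|_{2,v}$. On a ball of radius $r\ge L$, the function $\sigma_1\star\tilde h$ depends only on the values of $\tilde h$ in the concentric ball of radius $r+\sqrt L$. By Plancherel's theorem, its root mean square on the smaller ball is at most $(\kappa+o(1))(1+L^{-1/2})^{d/2}|h|_{2,v}$.

(d) For the first bound, tile $\R^d$ by cubes of diameter $L$ and apply the Cauchy--Schwarz inequality on each. The resulting series converges by the decay of the Gaussian density and its gradient. For the second, write $h(\theta+z)-h(\theta)=\int_0^1\langle\nabla h(\theta+yz),z\rangle\,dy$ for almost every $\theta$, and argue as in (b).
\end{proof}

In case (D), take $L=1$. In case (F), fix $\delta>0$ with
\begin{equation}\label{eq:delta}
(1+\delta)\,\chi\,\kappa^{\eps/d}<1,
\end{equation}
and put
\[
A_0=(1+\delta)\kappa\chi^{d/2},\qquad A_2=\sqrt\chi\,A_0,\qquad A_\infty=(1+\delta)\sqrt\chi,\qquad H_0=P(I-\Gamma_{t_0}).
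\]
Since $T$ is bi-Lipschitz, $\|\nabla(h\circ T)\|\le\sqrt\chi\,\|\nabla h\|\circ T$ almost everywhere for locally Lipschitz $h$. Gradients commute with convolutions. By Lemma~\ref{lem:norms}(a)--(c), we can therefore fix $L$ so that every SGD kernel satisfies
\begin{equation}\label{eq:three}
|H_0h|_{2,u+1}\le A_0|h|_{2,u+1},\qquad
|\nabla H_0h|_2\le A_2|\nabla h|_2,\qquad
|\nabla Ph|_\infty\le A_\infty|\nabla h|_\infty .
\end{equation}

\subsection{Regularity in terms of oscillation}

Fix $\varphi\in\Phi_q$ and an SGD kernel $P$. Put
\[
O_k=\operatorname{osc}(P^k\varphi),\qquad S_k=[P^k\varphi]_s+|\nabla P^k\varphi|_2 .
\]
Both are finite by Lemma~\ref{lem:norms}(a),(b).

\begin{lemma}\label{lem:reg}
There are $C_1$ and $\varrho\in(0,1)$, depending only on $d,q,a,s,\chi,K_0,\MM$, such that
\[
S_k\le C_1\Big(\varrho^k+\sum_{j=0}^k\varrho^jO_{k-j}\Big)\qquad\text{for all }k\ge0 .
\]
\end{lemma}

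\begin{proof}
Let $[h]_s^{\rm loc}$ be defined like $[h]_s$, but with the supremum restricted to $\|\theta-\theta'\|\le1$. Then $[h]_s\le[h]_s^{\rm loc}+\operatorname{osc}(h)$. We first find an integer $r\ge1$ and $t>0$ such that $H=P^r(I-\Gamma_t)$ satisfies
\begin{equation}\label{eq:H}
[H^jh]_s^{\rm loc}+|\nabla H^jh|_2\le C\,2^{-j}|\nabla h|_\infty\qquad\text{for all }j\ge0 .
\end{equation}

\emph{Case (D).} The density lies in $L^1((1+\|z\|)^u\,dz)$, and its Gaussian mollifications converge to it in that space. Take $r=1$. For small $t$, Lemma~\ref{lem:norms}(a),(b) give $|\nabla Hh|_\infty\le\frac12|\nabla h|_\infty$. This implies \eqref{eq:H} with $s=1$.

\emph{Case (F).} Write $P=H_0+P\Gamma_{t_0}$. By \eqref{eq:three} and Lemma~\ref{lem:norms},
\[
|\nabla Ph|_2\le A_2|\nabla h|_2+C|h|_2,\qquad|Ph|_2\le C|h|_2 .
\]
Iterating gives $|\nabla P^rh|_2\le A_2^r|\nabla h|_2+C_r|h|_2$. Apply this to $h-\Gamma_th$. For small $t$, the operator $I-\Gamma_t$ has norm at most $3$ in both norms, and $|h-\Gamma_th|_2\le Ct|\nabla h|_2$. Thus, for each $r$, we can choose $t$ so that
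\begin{equation}\label{eq:block}
|\nabla Hh|_2\le4A_2^r|\nabla h|_2,\qquad|\nabla Hh|_\infty\le4A_\infty^r|\nabla h|_\infty .
\end{equation}
Let $p=2d/\eps$, so that $p>\max\{2,d\}$ and $s=1-d/p$. By \eqref{eq:delta},
\[
A_p:=A_2^{2/p}A_\infty^{1-2/p}=(1+\delta)\chi^{(1+\eps)/2}\kappa^{\eps/d}<1 .
\]
Choose $r$ with $4A_p^r\le1/2$, and then choose $t$. Since $A_2\le A_\infty$, we have $A_2\le A_p$, so \eqref{eq:block} bounds the second term in \eqref{eq:H}.

For the first term, let $B$ be the ball of radius $2$ about $\theta$. Iterating \eqref{eq:block} gives
\[
\|\nabla H^jh\|_{L^p(B)}\le\|\nabla H^jh\|_{L^2(B)}^{2/p}\,\|\nabla H^jh\|_{L^\infty(B)}^{1-2/p}\le CV^u(\theta)\,2^{-j}|\nabla h|_\infty .
\]
By Morrey's inequality, the $(1-d/p)$-H\"older seminorm of a function on $B$ is at most $C_{d,p}$ times the $L^p(B)$ norm of its gradient. This proves \eqref{eq:H}.

\emph{Both cases.} Write $k=rl+r_0$ with $0\le r_0<r$. Since $P^r=H+P^r\Gamma_t$,
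\[
P^k\varphi=H^lP^{r_0}\varphi+\sum_{j=0}^{l-1}H^jP^r\Gamma_t\,P^{k-r(j+1)}\varphi .
\]
Here $|\nabla P^{r_0}\varphi|_\infty\le C$. Also $|\nabla P^r\Gamma_th|_\infty\le C\operatorname{osc}(h)$, by Lemma~\ref{lem:norms} applied to $h$ minus a constant. Apply \eqref{eq:H} to each term and take $\varrho=2^{-1/r}$.
\end{proof}

\subsection{Approximate square integrability of the iterates}

\begin{lemma}\label{lem:flat}
In case (F), under the hypothesis of Lemma~\ref{lem:tail}, there are $C$ and $\varrho_1\in(0,1)$ such that every SGD kernel and every $h$ with $[h]_s<\infty$ satisfy
\[
|P^lh(\theta_0)|\le C\big(|h|_{2,u+1}+\varrho_1^l[h]_s\big)\qquad\text{for all }l\ge0 .
\]
\end{lemma}

\begin{proof}
We expand in the opposite order:
\[
P^lh=H_0^lh+\sum_{j=0}^{l-1}P^{l-j}\Gamma_{t_0}H_0^jh .
\]
By \eqref{eq:delta},
\[
A_*:=A_0^{2/d}\sqrt\chi\le\big((1+\delta)\chi\kappa^{\eps/d}\big)^2<1,
\]
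and in particular $A_0<1$. Let $B$ be the ball of radius $A_0^{2l/d}\le1$ about $\theta_0$.

On $B$, the $j$-th summand is at most $CA_0^j|h|_{2,u+1}$ in absolute value, by \eqref{eq:three}, Lemma~\ref{lem:norms}(d) and \eqref{eq:mom}. By the Cauchy--Schwarz inequality, the average of $|H_0^lh|$ over $B$ is at most
\[
C(\operatorname{vol}B)^{-1/2}A_0^l|h|_{2,u+1}\le C|h|_{2,u+1}.
\]
So the average of $|P^lh|$ over $B$ is at most $C|h|_{2,u+1}$.

For $\theta\in B$, run chains from $\theta$ and $\theta_0$ with the same maps and noise. After $l$ steps their distance is at most $A_0^{2l/d}\Lambda^l\le A_*^l$. By \eqref{eq:mom}, $|P^lh(\theta)-P^lh(\theta_0)|\le CA_*^{sl}[h]_s$. Average over $B$ and take $\varrho_1=A_*^s$.
\end{proof}

\section{Proof of Proposition~\ref{prop:master}}\label{app:master}

Let $C_*=C_1/(1-\varrho)$ and $c_\rho=2^{1+u/2}(2\rho)^s$. \emph{Fix $\rho\le1/2$} with $C_*c_\rho\le1/32$. By Lemma~\ref{lem:reg}, $\rho$ has the stated dependence. In particular, it does not depend on $m_0$, $N_0$ or $\alpha$.

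\paragraph{Decay of $S_k$.} Start the pair chain at $(\theta,0)$. On $B_\rho$, any two values of $P^j\varphi$ differ by at most $c_\rho S_j$. The Markov property at $\tau$, and \eqref{eq:tail} with $v=q+g$, give
\begin{equation}\label{eq:meet}
|P^k\varphi(\theta)-P^k\varphi(0)|\le c_\rho\,\E[S_{k-\tau};\tau\le k]+C(1+k)^{-2}V^u(\theta).
\end{equation}
Hence $O_k\le c_\rho\max_{j<k}S_j+C$, where an empty maximum is zero. Lemma~\ref{lem:reg} then gives $S_k\le\frac1{32}\max_{j<k}S_j+C$. So both sequences are bounded by a constant.

Now split the expectation in \eqref{eq:meet} at $\tau=k/2$. By \eqref{eq:tail}, $\PP(\tau>k/2)\le C(1+k)^{-2}V^u(\theta)$, so
\[
O_k\le c_\rho\max_{k/2\le j<k}S_j+C(1+k)^{-2}.
\]
Splitting the sum in Lemma~\ref{lem:reg} at $j=k/2$ gives $S_k\le C_*\max_{k/2\le j\le k}O_j+C\varrho^{k/2}$. Together these yield
\[
S_k\le\tfrac1{32}\max_{k/4\le j<k}S_j+C(1+k)^{-2}.
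\]
Since $(1+k)^2\le16(1+j)^2$ for $j\ge k/4$, induction shows that
\begin{equation}\label{eq:S}
S_k\le C(1+k)^{-2}.
\end{equation}
This proves \eqref{eq:decay}.

\paragraph{Summing the one-step errors.} As in \cite{RS}, we use the identity
\begin{equation}\label{eq:tele}
\hat P^k\varphi-P^k\varphi=\sum_{j=0}^{k-1}\hat P^{k-1-j}(\hat P-P)P^j\varphi .
\end{equation}
Fix $j$, and put $l=k-1-j$ and $\psi=\mu\star P^j\varphi$. Then $[\psi]_s+|\nabla\psi|_2\le CS_j$. The function $(\hat P-P)P^j\varphi$ is $b/n$ times a convex combination of functions
\[
h=\psi\circ\hat T-\psi\circ T .
\]
By \eqref{eq:gap} and \eqref{eq:T2}, $|h|\le CS_jb^{-s}V^{u+1}$. Applying \eqref{eq:mom} to $\hat P$ gives
\begin{equation}\label{eq:first}
|\hat P^lh(\theta_0)|\le CS_jb^{-s}.
\end{equation}
In case (D) we have $s=1$, so \eqref{eq:S}, \eqref{eq:tele} and \eqref{eq:first} prove \eqref{eq:stab}.

In case (F), let $T_y=(1-y)T+y\hat T\in\TT$ for $y\in[0,1]$. Each $T_y$ is bi-Lipschitz, so $\psi$ is differentiable at $T_y\theta$ for almost every $(y,\theta)$. For almost every $\theta$ we therefore have
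\[
|h(\theta)|\le\frac{G\,V(\theta)}b\int_0^1\|\nabla\psi(T_y\theta)\|\,dy .
\]
Lemma~\ref{lem:norms}(a) gives $|h|_{2,u+1}\le CS_j/b$. Also $[h]_s\le CS_j$. Lemma~\ref{lem:flat}, applied to $\hat P$, and \eqref{eq:first} now give
\[
|\hat P^lh(\theta_0)|\le CS_j\big(b^{-1}+\min\{b^{-s},\varrho_1^l\}\big)
\le\frac{CS_j}b\big(1+b^\eps\varrho_1^{\eps l/2}\big).
\]
The last step uses $\min\{b^{-s},\varrho_1^l\}\le b^{-s^2}\varrho_1^{(1-s)l}$ and $s^2\ge1-\eps$. Insert this in \eqref{eq:tele}. By \eqref{eq:S}, $\sum_jS_j\le C$ and $\sum_{j<k}S_j\varrho_1^{\eps(k-1-j)/2}\le Ck^{-2}$. This proves \eqref{eq:stab}.\qed

\section{Proofs of the Stability Theorems}\label{app:thms}

Let $\TT$ be the convex hull of the maps $\theta\mapsto\theta-\eta\nabla f(\theta,x)$, $x\in\mathcal X$. Assumption~\ref{as:smooth} gives \eqref{eq:T1} with $\lambda=1-\eta K_1$ and $\Lambda=1+\eta K_1$. Since $\lambda\Lambda\le1$, any $\chi\ge\Lambda/\lambda$ is admissible. Assumption~\ref{as:conf} and the convexity of $\|\cdot\|^2$ give \eqref{eq:T2} with $m_0=2\eta m$ and $K_0=2\eta K$.

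Let $\mu$ be the law of $\eta\xi$. A minibatch contains the replaced index with probability $b/n$. Hence the kernels of two neighbouring data sets are neighbours, with $G=2\eta(K_1+E)$.

\subsection{Proofs of Theorems~\ref{thm:density} and \ref{thm:fourier}}

Take $\MM=\{\mu\}$ and $\chi=\Lambda/\lambda$. Theorem~\ref{thm:density} falls under case (D). Under \eqref{eq:cond}, case (F) holds with some $\kappa$ slightly larger than $\kappa(\xi)$ and a large $\omega_0$.

Put $R'=(R^2+K_0)^{1/2}$, so that $T(B_R)\subset B_{R'}$ for all $T\in\TT$. Cover $B_{R'}$ by finitely many open balls of radius $\rho/2$. Each has positive $\mu$-measure, so $\inf_{y\in B_{R'}}\mu(B_\rho-y)>0$. Thus $B_\rho$ is accessible from $B_R$ with $N_0=1$, and Proposition~\ref{prop:master} applies.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Use the variable $\vartheta=\theta/\sqrt\eta$ and the maps $\bar T\vartheta=T(\sqrt\eta\,\vartheta)/\sqrt\eta$. The noise law $\mu$ becomes that of $\xi^\circ$. Condition \eqref{eq:T1} is unchanged, and \eqref{eq:T2} holds with $m_0=2m\eta^{a/2}$ and $K_0=2K$. The constant $G$ and the test functions change by factors depending on $\eta$, which we absorb into $C$.

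Fix $\kappa\in(\kappa(\xi^\circ),1)$ and $\chi>1$ with $\kappa^\eps\chi^d<1$. This $\chi$ is admissible for all small $\eta$. Use case (D) if $\xi^\circ$ has a density, and case (F) otherwise. The radius $\rho$ in Proposition~\ref{prop:master} then does not depend on $\eta$. It remains to show that, for small $\eta$, the ball $B_\rho$ is accessible from every $B_R$.

If $|\widehat\mu(\omega)|=1$ for some $\omega\ne0$, then the same holds at all integer multiples of $\omega$, contradicting $\kappa(\xi^\circ)<1$. So $|\widehat\mu|<1$ away from the origin, and $\mu$ is not supported in a hyperplane. For a centered law with finite variance and this property, Stone's local limit theorem \cite{Stone} states that
\[
J^{d/2}\,\PP(\zeta_1+\dots+\zeta_J\in z+I)\to c_\mu\operatorname{vol}I\qquad(J\to\infty)
\]
for every cube $I$, uniformly for bounded $z$, where $c_\mu>0$. In addition, $\PP(\langle\zeta_1,e\rangle<0)$ is positive and lower semicontinuous in the unit vector $e$, and hence bounded below. After truncation we obtain $J$, $A$ and $\alpha_1>0$, independent of $\eta$, with
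\begin{align}
\PP\big(\langle\zeta_1,y\rangle\le0,\ \|\zeta_1\|\le A\big)&\ge\alpha_1&&\text{for all }y\in\R^d,\label{eq:ev1}\\
\PP\Big(\Big\|\sum_{i\le J}\zeta_i-z\Big\|<\rho/2,\ \max_{i\le J}\|\zeta_i\|\le A\Big)&\ge\alpha_1&&\text{for all }\|z\|\le1.\label{eq:ev2}
\end{align}
We steer the chain in two stages.

\emph{First stage.} Define $R_0$ by $2mR_0^a=2K+A^2+1$. On the event in \eqref{eq:ev1} with $y=\bar T\vartheta$, the next state has squared norm at most
\[
\|\vartheta\|^2-2m(\sqrt\eta\,\|\vartheta\|)^a+2K+A^2 .
\]
So the squared norm drops by at least $1$ outside $B_{R_0/\sqrt\eta}$, and rises by at most $2K+A^2$ inside. If $\eta(2K+A^2)\le1$, then $\lceil R^2\rceil$ such steps carry $B_R$ into $B_{(R_0+1)/\sqrt\eta}$.

\emph{Second stage.} Take $\eta$ so small that
\[
\sqrt\eta\,\big(E+K_1(R_0+2)\big)\le\frac{\rho}{2J}\qquad\text{and}\qquad J(A+1)\le\eta^{-1/2}.
\]
Then $\|\bar T\vartheta-\vartheta\|\le\rho/(2J)$ on $B_{(R_0+2)/\sqrt\eta}$. Start from $\vartheta\in B_{(R_0+1)/\sqrt\eta}$, and use the event in \eqref{eq:ev2} with $z=-\vartheta/\max\{1,\|\vartheta\|\}$. The next $J$ states stay in $B_{(R_0+2)/\sqrt\eta}$, and the last has norm less than $(\|\vartheta\|-1)_++\rho$. Since $\rho\le1/2$, a fixed number of these blocks reaches $B_\rho$, and each later block ends in $B_\rho$ again.

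Each prescribed event has conditional probability at least $\alpha_1$. This proves accessibility.\qed

\subsection{Proof of Theorem~\ref{thm:alphabet}}

Let $\chi=\Lambda/\lambda$. Fix $\kappa\in(0,1)$ with $\kappa^\eps\chi^d<1$, and $\omega_0$ with $e^{-\omega_0^2/2}\le\kappa/3$. Draw independent standard Gaussian vectors $z_1,\dots,z_N$, and let $\mu_N$ be uniform on $\{\pm z_i\}$. Put
\[
M=1+\E\|z_1\|^{\bar q+1},\qquad c_1=\frac{\kappa^2}{36d},\qquad t_N=e^{-c_1N}\sqrt{2\log(1/\kappa)} .
\]
Let $\MM$ consist of all centered laws whose $(\bar q+1)$-th moment is at most $2M$ and which satisfy the Fourier bound in (F). Let $\rho$ and $R$ be given by Proposition~\ref{prop:master} for this family and this moment bound, and put $R'=(R^2+K_0)^{1/2}$.

For some $\alpha>0$, the following hold with probability tending to one as $N\to\infty$:
\begin{enumerate}
\item the $(\bar q+1)$-th moment of $\mu_N$ is at most $M$;
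\item $\mu_N(B_{\rho/2}-y)\ge2\alpha$ for all $y\in B_{R'}$;
\item $|\widehat\mu_N(\omega)|\le\kappa$ for $\omega_0\le\|\omega\|\le e^{c_1N}$.
\end{enumerate}
The first two follow from the law of large numbers and a finite covering. For the third, note that $\widehat\mu_N(\omega)=N^{-1}\sum_i\cos\langle\omega,z_i\rangle$ has mean $e^{-\|\omega\|^2/2}$, and is $M$-Lipschitz when the first property holds. The annulus has a $\kappa/(3M)$-net with at most $Ce^{c_1dN}$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation larger than $\kappa/3$ by $2e^{-N\kappa^2/18}$. The union bound tends to zero.

Fix such a realization, with $2N$ distinct points, and set $\mathcal A_N=\{\pm z_i/\eta\}$. For the analysis only, consider $\tilde\mu_N=\mu_N*\gamma_{t_N}$. Its Gaussian factor is at most $\kappa$ at frequencies above $e^{c_1N}$, so $\tilde\mu_N\in\MM$ for large $N$. For large $N$, under both $\mu_N$ and $\tilde\mu_N$, the ball $B_\rho$ is accessible from $B_R$ with constants $(1,\alpha)$. Proposition~\ref{prop:master} therefore gives \eqref{eq:main} for the noise $\tilde\mu_N$, with $C$ independent of $N$.

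Let $P$ be the kernel of either data set with noise $\mu_N$. The corresponding kernel with noise $\tilde\mu_N$ is $\tilde P=P\Gamma_{t_N}$. For $t\le1$ we have $|h-\Gamma_th|\le Ct^s[h]_sV^u$. Apply \eqref{eq:decay} to $\tilde P$, and \eqref{eq:mom} to $P$, which needs no Fourier condition. This gives
\[
|P^k\varphi(\theta_0)-\tilde P^k\varphi(\theta_0)|
\le\sum_{j=0}^{k-1}\big|P^{k-j}(I-\Gamma_{t_N})\tilde P^j\varphi(\theta_0)\big|
\le Ct_N^s\le Ce^{-c_1N/2}.
\]
The triangle inequality finishes the proof.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Take $\mathcal X=\{0,1\}$ and $X_n=(0,\dots,0)$, and replace one entry by $1$. Put $\Lambda=1+\eta$.

For (i)--(iii), choose $\psi:\R\to[0,1]$ with $\int\psi\le1$, and define the loss by
\[
\partial_\theta f(\theta,x)=\theta-2\int_0^\theta\psi-x .
\]
Assumption~\ref{as:smooth} holds with $K_1=E=1$. Write $\partial_\theta f=\theta+e$, where $|e|\le3$. The left side in Assumption~\ref{as:conf} is at least $\theta(\theta+e)-\frac12(\theta+e)^2\ge\frac12\theta^2-\frac92$.

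When $b=n$, the two gradient maps are $T$ and $T+\eta/n$, where $T(0)=0$ and $T'=1-\eta+2\eta\psi>0$. We run both chains with the same noise. Then $\hat\theta_j\ge\theta_j$ for all $j$. In every case we use $\W_1(\nu_k,\hat\nu_k)\ge\E\hat\theta_k-\E\theta_k$.

\paragraph{(i)} Take $\psi=0$. The means satisfy linear recursions, and their difference is $(1-(1-\eta)^k)/n$.

\paragraph{(ii)} Take $\psi=\mathbf 1_{[0,1]}$ and $k=\lfloor\log n/\log\Lambda\rfloor$. With probability $\kappa^k$, the first $k$ noise terms vanish. On this event $\theta_j=0$ and $\hat\theta_j=(\Lambda^j-1)/n\le1$ for $j\le k$. Hence
\[
\W_1(\nu_k,\hat\nu_k)\ge\kappa^k\,\frac{\Lambda^k-1}n\ge\Big(\frac12-\frac1n\Big)n^{-\log(1/\kappa)/\log\Lambda}.
\]

\paragraph{(iii)} Let $k=\lfloor\log(n/4)/\log(2N)\rfloor$. The claim is trivial if $k=0$, so assume $k\ge1$ and put $\delta=N^{-k}/4$. We arrange that $T$ expands near every point that the chain can reach before time $k$.

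There are at most $N^k$ sequences $w$ of noise values with length less than $k$, including the empty one. For a real vector $y=(y_w)$ indexed by them, define
\[
\psi_y(\theta)=\min\Big\{1,\ \big(2-\delta^{-1}\min_w|\theta-y_w|\big)_+\Big\}.
\]
Then $\int\psi_y\le4\delta N^k=1$. Let $T_y$ be the corresponding map, and let $Y_w(y)$ be the state reached from $0$ under $T_y$ and the noise sequence $w$. The map $y\mapsto(Y_w(y))_w$ is continuous, and its range is bounded because $|T_y\theta|\le2|\theta|$. By Brouwer's theorem it has a fixed point $y$.

Take $\psi=\psi_y$. Then $T'=\Lambda$ within distance $\delta$ of every possible value of $\theta_j$, $j<k$. Since $\Lambda^k/n\le2^k/n\le\delta$, induction gives $\hat\theta_j-\theta_j=(\Lambda^j-1)/n$ for all $j\le k$ and all noise sequences. Therefore
\[
n\,\W_1(\nu_k,\hat\nu_k)\ge\Lambda^k-1\ge\tfrac12(n/4)^{\log\Lambda/\log(2N)}-1 .
\]

\paragraph{(iv)} Let $\partial_\theta f(\theta,x)=-x\,h(\theta)$ with $h(\theta)=(1-|\theta|)_+$. Assumption~\ref{as:smooth} holds. The left side in Assumption~\ref{as:conf} is bounded below, so that inequality holds with $a=0$. We have
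\[
\E\theta_k=0,\qquad\E\hat\theta_k=\frac\eta n\sum_{j<k}\E h(\hat\theta_j).
\]
Outside $[-1,1]$, the chain $\hat\theta_j$ moves as a centered Gaussian random walk, which is recurrent. So it visits $[-1,1]$ infinitely often. After each visit, it enters $[-1/2,1/2]$ at the next step with probability bounded below. The sum therefore diverges as $k\to\infty$.\qed

\end{document}
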